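\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ALIN}{\mathrm{ALIN}}

\title{Grid Slime Trail and Grid Geography\\ are Complete for Alternating Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Slime Trail, two players steer one token toward goal cells, and each cell is removed once the token has left it. Pham and Ferland (2026) showed that the game is PSPACE-complete on square grids and asked whether the grid structure allows exact algorithms that beat exponential time. We prove that Slime Trail on a board of $N$ cells, with any number of goals and pre-slimed cells as in their paper, is complete for alternating linear time under logspace reductions of linear output size. This holds for four-directional, eight-directional and hexagonal movement, and also for Generalized Geography on directed subgraphs of the grid. Hence any one of these games can be solved in time $2^{o(N)}$ if and only if all of alternating linear time can be solved in subexponential time. Under the Exponential Time Hypothesis, none of them can be solved in time $2^{o(N/\log N)}$, whereas the earlier reductions exclude at best $2^{o(\sqrt N)}$. The hard instances have treewidth $O(\log N)$.
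\end{abstract}

\section{Introduction}

Slime Trail was invented by Bill Taylor in 1992 and is played in Portugal's national championship of mathematical games. Ferland and Burke \cite{ferland2017} proved it PSPACE-complete on planar graphs, and Pham and Ferland \cite{pham2026} extended this to square grids. Both proofs are modeled on the one for Generalized Geography \cite{schaefer1978,lichtenstein1980}, a game that also underlies hardness proofs for Go, Hex and Havannah \cite{lichtenstein1980,reisch1981,bonnet2016}.

PSPACE-completeness leaves a wide range of possible running times. Listing all positions solves a board of $N$ cells in time $2^N N^{O(1)}$. The reductions in \cite{lichtenstein1980,ferland2017,pham2026} spend a gadget on each crossing of two wires, which can square the size of the formula. Under the Exponential Time Hypothesis (ETH), they therefore exclude at best time $2^{o(\sqrt N)}$. We know of no stronger bound for Slime Trail or for planar Geography.

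For many NP-complete problems on planar graphs, $\sqrt N$ is the true exponent, because separators give algorithms that run in time $2^{O(\sqrt N)}$ \cite{lipton1980}. The third open question of \cite{pham2026} asks whether the grid structure can likewise be used to beat exponential time for Slime Trail. We give a negative answer in the asymptotic sense, under the assumptions stated below.

\subsection{Variants Studied in This Paper}

We treat square boards with four-directional (cardinal) or eight-directional movement, and hexagonal boards. As in \cite{pham2026}, a position may have many goals of each color and any set of cells slimed in advance. We make no claim about boards with only one goal per player. We also treat \emph{Grid Geography}, which is Generalized Geography on a directed subgraph of the square grid.

\subsection{Our Contributions}

We show that a board of $O(n)$ cells can simulate $n$ steps of a fixed alternating multitape Turing machine. The games are thus complete for alternating linear time (Theorem~\ref{thm:main}). In particular, their time complexity is not $2^{o(N)}$ unless every game refereed by a linear-time machine can be solved in subexponential time. No weaker assumption would do, since the converse also holds. ETH excludes time $2^{o(N/\log N)}$, and work space $o(\sqrt N)$ is excluded unconditionally (Corollary~\ref{cor:bounds}). The lower bounds apply in particular to Generalized Geography on planar bipartite graphs with $N$ vertices and maximum degree three.

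The fourth open question of \cite{pham2026} concerns boards of small treewidth. Geography is solvable in linear time when the treewidth is bounded \cite{bodlaender1993}. Our lower bounds, for both games, already hold at treewidth $O(\log N)$.

\subsection{Related Work}

Planar problems without a square-root speedup are known. For example, planar Subgraph Isomorphism has complexity $2^{\Theta(n/\log n)}$ under ETH \cite{bodlaender2016}. For quantified formulas, an additional alternation can be traded for exponentially smaller treewidth \cite{lampis2017,fichte2020}. The closest completeness result we know is due to Williams \cite{williams2008}, who reduces alternating time $t$ to succinctly encoded quantified formulas of $O(t)$ bits.

Several ingredients of our proof are borrowed. Guessing what the heads of a machine read and checking the guess afterward is the method of Paul, Prauss and Reischuk \cite{paul1980}. Our layout is a variant of the H-tree from circuit design (see \cite{leiserson1980}). The crossover gadget adapts that of Lichtenstein and Sipser \cite{lichtenstein1980}. The arc gadget contains a shortened version of the diode of \cite{pham2026}, and we use the rotation from that paper for eight-directional movement. The new step is to carry out the entire simulation along one self-avoiding curve in linear area.

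\section{Game Rules}\label{sec:rules}

\subsection{Slime Trail}

A position consists of an undirected graph, some vertices marked as Blue goals or Red goals, and a token on a vertex that is not a goal. Blue and Red alternate, starting with Blue. A move takes the token to an unslimed neighbor and slims no vertex other than the one it leaves, which is \emph{slimed} for the rest of the game. The move is legal only if some goal, of either color, can then be reached from the token through unslimed vertices. When the token arrives at a goal, the owner of that goal wins, whoever made the move. A player with no legal move loses.

The rules in \cite{ferland2017,pham2026} also declare a player the winner once all reachable goals are theirs. This does not change who wins.

\subsection{Geography}

A position consists of a directed graph with a token on one vertex. Starting with Blue, the players alternately move the token along an arc to a vertex that it has not yet occupied. A player who cannot do so loses.

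In the graphs we build for either game, every vertex other than a pendant goal has an \emph{owner}. Adjacent vertices have different owners, and Blue owns the start. The player to move is therefore always the owner of the token's vertex.

\section{Preliminaries}

\subsection{Boards}

\begin{definition}[Boards]
A \emph{board} is a rectangle of points of $\mathbb Z^2$, called \emph{cells}. On a \emph{cardinal} board, two cells are adjacent if they differ by $\pm(1,0)$ or $\pm(0,1)$. A \emph{hexagonal} board also allows the differences $\pm(1,-1)$. An \emph{eight-directional} board allows all of these and $\pm(1,1)$.
\end{definition}

An instance of Slime Trail lists the cells of a board row by row, saying which are slimed, which are goals, and which holds the token. An instance of Grid Geography lists the cells of a cardinal board, giving the token and the neighbors to which each cell has an arc. The question is whether Blue has a winning strategy. Throughout, $N$ is the number of cells, so an instance has length $\Theta(N)$. Its \emph{playing graph} is the graph induced by the unslimed cells in the first case, and the undirected graph formed by the arcs in the second.

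\subsection{Parity and Subdivision}

An \emph{odd subdivision} of a graph replaces each edge by a path with an odd number of edges. Arcs become directed paths, and no new vertex is a goal.

\begin{lemma}\label{lem:subdivide}
Odd subdivision preserves the winner in Slime Trail and in Geography.
\end{lemma}

\begin{proof}
In Slime Trail, entering the path from $u$ to $v$ is legal exactly when $v$ is unslimed and a goal can be reached from $v$ while avoiding $u$ and the slimed vertices. This is the condition for the original move to be legal. The remaining moves on the path are forced, and the player who entered it makes the last one. Geography behaves in the same way when $v$ is unvisited. When $v$ is visited, a player who enters the path gets stuck at its end and loses.
\end{proof}

\subsection{Computational Complexity Background}

We view an alternating Turing machine \cite{chandra1981} as a game. Blue selects the transition in existential states and Red selects it in universal states. The input is accepted if Blue can force an accepting state.

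\begin{definition}[Alternating linear time]
$\ALIN$ is the class of languages decided by alternating multitape Turing machines that halt within $O(n)$ steps on every branch, on inputs of length $n$.
\end{definition}

\begin{definition}[$\ALIN$-complete]
A \emph{linear-size reduction} is a many-one reduction, computable in logarithmic space, whose output has length $O(n)$. A problem is \emph{$\ALIN$-complete} if it is in $\ALIN$ and every language in $\ALIN$ has a linear-size reduction to it.
\end{definition}

We use three standard results.
\begin{itemize}
\item ETH implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ \cite{impagliazzo2001}.
\item Every language decidable in space $O(n)$ is decidable in alternating time $O(n^2)$ \cite{chandra1981}.
\item Some language is decidable in deterministic space $O(n)$ but not $o(n)$ \cite{sipser2012}.
\end{itemize}

\section{Main Result}

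\begin{theorem}\label{thm:main}
Slime Trail, with any number of goals and pre-slimed cells, is $\ALIN$-complete on cardinal boards, on eight-directional boards and on hexagonal boards. Grid Geography is also $\ALIN$-complete. In each case hardness holds for boards with equal side lengths whose playing graph is planar and bipartite, has maximum degree three, and has treewidth $O(\log N)$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:member}. The reduction is built in Sections~\ref{sec:reduction}--\ref{sec:embedding} for cardinal boards and Grid Geography, and Section~\ref{sec:other} carries it to the other two boards.
\end{proof}

\begin{corollary}\label{cor:bounds}
Let $\Pi$ be any of the four problems in Theorem~\ref{thm:main}, with or without the restrictions stated there. For deterministic algorithms, the following hold.
\begin{enumerate}
\item[(a)] $\Pi$ can be solved in time $2^{o(N)}$ if and only if every language in $\ALIN$ can be decided in time $2^{o(n)}$.
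\item[(b)] Under ETH, $\Pi$ cannot be solved in time $2^{o(N/\log N)}$.
\item[(c)] $\Pi$ cannot be solved in work space $o(\sqrt N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from completeness.

For (b), write a 3-CNF formula with $s$ clauses in $O(s\log s)$ bits, numbering its variables consecutively in binary. An alternating machine guesses an assignment, picks a clause universally, and picks a literal of that clause existentially. It finds the literal's value by counting the variable's number down to zero while moving along the assignment. This takes linear time, so the formula reduces to a board with $N=O(s\log s)$ cells. Time $2^{o(N/\log N)}$ would then be time $2^{o(s)}$.

For (c), take a language decidable in space $O(n)$ but not $o(n)$. Padding its inputs to length $n^2$ gives a language in $\ALIN$. The original language thus reduces in logarithmic space to boards with $N=O(n^2)$ cells, and space $o(\sqrt N)$ would be space $o(n)$.
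\end{proof}

\begin{lemma}\label{lem:member}
All four problems are in $\ALIN$.
\end{lemma}

\begin{proof}
For Slime Trail the machine runs at most $N$ rounds, each in constant time. In a round, the mover appends a direction to a work tape, and the opponent may \emph{object}. If there is no objection, each player in turn may \emph{claim} that the token is on one of their own goals. An objection or a claim ends the rounds. A claim wins exactly if it is true. After an objection, the mover appends up to $N$ further directions. The mover then wins exactly if the whole recorded walk consists of distinct, initially unslimed cells of the board, of which the last and no other is a goal.

The winner of the real game wins this simulation by following a winning strategy, objecting to the first illegal move, and claiming when a goal is reached.

To test a walk, the machine universally chooses one or two of its steps. It computes their coordinates in unary in one pass over the directions, compares them, and looks them up in one pass over the input. This takes time $O(N)$. Claims are tested by the same lookup, and a test is negated by exchanging the players. For Grid Geography there are no claims or further directions, and an objection tests whether the walk follows arcs and repeats no cell.
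\end{proof}

\section{The Machine Reduction}\label{sec:reduction}

Fix a language in $\ALIN$ and a machine $M$ for it. Given an input $x$ of length $n$, we construct a board of $O(n)$ cells on which Blue wins exactly if $M$ accepts $x$. Starting from QBF instead would lose a logarithmic factor, since a formula of $n$ bits has only $O(n/\log n)$ distinct variables.

\subsection{Overview of the Reduction}

On a planar board the token cannot cross its own trail, but it can run alongside the trail and inspect it. We therefore arrange the computation as a series of sweeps, each of which reads only what the preceding sweep wrote. Every sweep is half as long as the one before, so the total length is linear.

This section expresses $M$ as a game of such sweeps. Section~\ref{sec:gadgets} converts that game into Geography and then into Slime Trail, and Section~\ref{sec:embedding} fits the result into linear area.

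\begin{definition}[Pyramid game]
Fix finite sets $Q$ of states, $\Gamma$ of letters and $A$ of actions, and a letter $\bot\in\Gamma$. A \emph{pyramid game} of height $h$ consists of a state $q_0\in Q$, a set $F\subseteq Q$, and a rule
\[
\delta_v\colon Q\times\Gamma\times\Gamma\times A\times A\to Q\times\Gamma
\]
for each node $v$ of the complete binary tree of height $h$. The leaves form level $0$ and the root forms level $h$.

Play starts in state $q_0$ and visits levels $0,1,\dots,h$ in order, each from left to right. At node $v$, let $q$ be the current state, and let $\alpha,\beta$ be the letters on the left and right children of $v$, or $\alpha=\beta=\bot$ if $v$ is a leaf. Blue picks $a\in A$, and then Red picks $b\in A$. If $\delta_v(q,\alpha,\beta,a,b)=(q',\gamma)$, the state becomes $q'$ and $\gamma$ is written on $v$. Blue wins exactly if the final state lies in $F$.
\end{definition}

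\begin{lemma}\label{lem:pyramid}
There are sets $Q,\Gamma,A$ depending only on $M$ such that from $x$ one can construct, in logarithmic space, a pyramid game with $O(n)$ leaves that Blue wins if and only if $M$ accepts $x$.
\end{lemma}

\subsection{The Four Phases}

We may assume that the tapes of $M$ have cells $0,1,2,\dots$, that $x$ is written on the first tape, and that the heads start at cell $0$ and never move left of it. We also assume that each state and tuple of scanned symbols has two transitions, possibly equal, and that transitions from halting states change nothing.

Let $T=O(n)$ be a power of two larger than $3$, than $n$, and than the time bound of $M$. The tree has leaves $1,\dots,2T$, so $h\ge3$. When we say below that a player loses, the game enters an absorbing state with that outcome.

\subsubsection{Phase 1: Computation}

The letter on leaf $t$ records, for each tape $i$, a symbol read $\rho_i(t)$, a symbol written $\omega_i(t)$, and a head move $d_i(t)\in\{-1,0,1\}$. For the analysis, define the head positions
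\[
p_i(t)=T-1+\sum_{u<t}d_i(u).
\]
These numbers are not stored anywhere.

The first $T$ leaves ignore the players' actions and load the tapes. For $t\le T$, both $\rho_i(t)$ and $\omega_i(t)$ are the initial content of cell $T-t$ of tape $i$. We set $d_i(t)=-1$ for $t<T$ and $d_i(T)=0$. Thus $p_i(t)=T-t$ for $t\le T$, and $p_i(T+1)=0$.

Each leaf $t>T$ performs one step of $M$, whose state is kept in the state of the game. Blue announces the scanned symbols $\rho_i(t)$, possibly falsely. One of the two transitions for these symbols is selected by Blue if the state of $M$ is existential, and by Red otherwise. It determines $\omega_i(t)$, $d_i(t)$ and the next state. Blue loses unless $M$ is in an accepting state after leaf $2T$.

\subsubsection{Phase 2: Accusation}

On level $1$, Red points to an alleged false announcement. At the first node Red names a tape $i$. At every node Red may place marks on its two leaves. Red loses unless, over the whole level, exactly two leaves $s<t$ are marked and they satisfy
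\begin{equation}\label{eq:accuse}
t>T\qquad\text{and}\qquad \omega_i(s)\ne\rho_i(t).
\end{equation}
To check this, the state holds $i$, the number of marks placed so far, and $\omega_i(s)$. The rule of a node may depend on whether its leaves exceed $T$. Each node writes the moves $d_i$ and the marks of its two leaves.

\subsubsection{Phase 3: Defense}

Each node on level $2$ reads the moves and marks of four leaves. Blue must mark exactly one leaf $r$ with $s\le r<t$, and loses otherwise. The state records which of $s,r,t$ have been passed, and whether $r=s$. Each node writes the sum of $d_i(u)$ over those of its four leaves $u$ that satisfy $r\le u<t$. These letters lie in $\{-4,\dots,4\}$, and their total is
\[
\Delta=p_i(t)-p_i(r).
\]
Blue is to win exactly when
\begin{equation}\label{eq:defend}
(r=s\text{ and }\Delta\ne0)\qquad\text{or}\qquad(r>s\text{ and }\Delta=0).
\end{equation}
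In the first case, steps $s$ and $t$ concern different cells. In the second, the cell read at step $t$ was written after step $s$.

\subsubsection{Phase 4: Counting}

Levels $3,\dots,h$ involve no choices and test whether $\Delta=0$. The state holds a carry $c\in\{0,1\}$, which is reset to $0$ at the start of each level. A node that reads $\alpha$ and $\beta$ writes $\gamma$ and passes on the carry $c'\in\{0,1\}$, where
\[
\alpha+\beta+c=2\gamma+c'.
\]
If $\alpha$ and $\beta$ lie in $\{-4,\dots,4\}$, then so does $\gamma$.

Let $S_j$ be the sum of the letters on level $j$, and let $c_j$ be the carry at the end of that level. Summing the equation over level $j$ gives $S_{j-1}=2S_j+c_j$. Therefore
\[
\Delta=S_2=2^{h-2}S_h+\sum_{j=3}^h2^{j-3}c_j .
\]
The last sum lies in $[0,2^{h-2})$. Hence $\Delta=0$ exactly when every $c_j$ is zero and the root's letter $S_h$ is zero. One bit of state keeps track of this, so the final state determines \eqref{eq:defend}.

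\subsection{Correctness of the Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:pyramid}]
The states, letters and actions above come from sets that depend only on $M$. Each rule is determined by the position of its node and at most one symbol of $x$, and can be found in logarithmic space.

Call $(i,s,t)$ a \emph{witness} if it satisfies \eqref{eq:accuse} and $s$ is the largest index below $t$ with $p_i(s)=p_i(t)$. After a valid accusation $(i,s,t)$, Blue can satisfy \eqref{eq:defend} if and only if the accusation is not a witness.

Let $t>T$, and suppose that all announcements before leaf $t$ were true. Then the leaves so far describe a real computation, and head $i$ is on cell $p_i(t)\in\{0,\dots,T-1\}$. The loading leaves wrote each of these cells. So there is a largest $s<t$ with $p_i(s)=p_i(t)$, and the cell contains $\omega_i(s)$. It follows that there is no witness if all announcements are true, and that otherwise the first false announcement gives one.

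If $M$ accepts $x$, Blue announces truthfully, follows an accepting strategy, and defeats any accusation. If $M$ rejects $x$, Red follows a rejecting strategy for as long as Blue is truthful. Then either Blue loses in Phase 1, or there is a witness and Red wins by naming it.
\end{proof}

\section{Gadget Implementations}\label{sec:gadgets}

We pass through an intermediate game in which the token reads its trail by running into it.

\begin{definition}[Crossing game]
A \emph{crossing game} is a directed acyclic graph of maximum total degree three, drawn in the plane, with a start vertex. Arcs may cross at finitely many points, and exactly two distinct arcs pass through each crossing. Every vertex and every crossing is owned by a player. The owner of the token's vertex selects an outgoing arc, and the token slides along it. If the token reaches a sink, or reaches a crossing for the second time, the owner of that sink or crossing loses.
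\end{definition}

\subsection{Station Gadget}

Each node $v$ of the pyramid game becomes a rectangle, called its \emph{station} (Figure~\ref{fig:station}). The left side has an \emph{entry} for each state, and the right side has an \emph{exit} for each state. The top has a port for each letter. The bottom has a port for each letter for the left child, followed by a port for each letter for the right child. Entries and exits are listed from top to bottom in a fixed order of $Q$, and ports from left to right in a fixed order of $\Gamma$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,font=\small]
\draw[thick] (0,0) rectangle (11,3.4);
\draw[fill=gray!15] (0.5,0.6) rectangle (5.1,2.9);
\node[align=center] at (2.8,1.75) {Blue picks $(\alpha,\beta,a)$\\ Red picks $b$\\ or challenges};
\draw[fill=gray!15] (8.6,0.6) rectangle (10.5,2.9);
\node at (9.55,1.75) {forget $\gamma$};
\foreach \y in {1.4,2.1}{\draw[->] (-0.8,\y)--(0.5,\y); \draw[->] (10.5,\y)--(11.8,\y);}
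\foreach \y in {1,1.5,2,2.5}{\draw[->] (5.1,\y)--(8.6,\y);}
\foreach \x in {7,7.7}{\draw[->,dashed,thick] (\x,4)--(\x,0.45); \fill (\x,0.37) circle (2pt);}
\foreach \x in {1.2,1.7,3.9,4.4}{\draw[->,dashed,thick] (\x,0.6)--(\x,-0.5);}
\node at (-0.75,2.5) {entries}; \node at (11.6,2.5) {exits};
\node at (5.95,2.8) {tracks}; \node at (7.35,4.3) {probes from the parent};
\node at (1.45,-0.8) {to left child}; \node at (4.15,-0.8) {to right child};
\end{tikzpicture}
\caption{A station. The track used by the token stores the letter of the node.}
\label{fig:station}
\end{figure}

The inside of the station has three parts.

\begin{enumerate}
\item \emph{Tracks.} For each pair $(q',\gamma)\in Q\times\Gamma$, a horizontal arc called track $(q',\gamma)$ runs across a vertical strip in the middle of the station. To the right of the strip it leads to exit $q'$.

\item \emph{Decisions.} These lie to the left of the strip. Entry $q$ leads to a vertex at which Blue selects $(\alpha,\beta,a)$. This leads to a vertex at which Red has three kinds of move. Red may select $b\in A$, which leads to track $\delta_v(q,\alpha,\beta,a,b)$. Red may \emph{challenge} $\alpha$, which leads to bottom port $\alpha$ for the left child. Or Red may challenge $\beta$, which leads to bottom port $\beta$ for the right child.

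\item \emph{Probes.} From top port $\gamma^*$, a \emph{probe} runs down the strip, crosses every track and nothing else, and ends in a sink. Its crossing with track $(q',\gamma)$ is owned by Red if $\gamma=\gamma^*$, and by Blue otherwise.
\end{enumerate}

Arcs that lead to the same track, exit or bottom port are first merged at a vertex. Each vertex of degree greater than three is then split into a binary in-tree followed by a binary out-tree, all with the same owner. We draw everything except the probes in general position, with the horizontal coordinate strictly increasing along every arc. This is done by placing the vertices in topological order. Owners not yet specified are arbitrary.

Leaves have no bottom ports or challenges and allow only $\alpha=\beta=\bot$. The root has no probes. Its exit $q$ ends in a sink, owned by Red if $q\in F$ and by Blue otherwise. The first leaf has no entering arcs, and the token starts on its Blue vertex for $q_0$. There are finitely many possible rules, so we can fix one drawing for each kind of station. All stations then have bounded size.

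The stations are joined by \emph{wires}. The arc leaving exit $q$ continues into entry $q$ of the next node in the visiting order. The arc leaving a bottom port continues into the probe for the same letter in the appropriate child. The resulting graph is acyclic, because each wire either goes to the next station or ends in a sink.

\begin{lemma}\label{lem:station}
Suppose the stations are placed disjointly and the wires are drawn outside them without crossings. Then the crossing game has the same winner as the pyramid game.
\end{lemma}

\begin{proof}
Until a challenge is made, the token visits the stations in order and moves strictly from left to right within each. It therefore meets no crossing twice, and it uses exactly one track in each completed station. Regard the letter of that track as written on the node.

Suppose Red challenges an announced letter $\gamma^*$. The token leaves the station without meeting its trail and descends the child's probe for $\gamma^*$. It passes the unused tracks and stops at the used one. By the ownership of that crossing, Red loses if $\gamma^*$ is the child's letter, and Blue loses otherwise.

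So Red can punish a false announcement, and loses by challenging a true one. Plays with true announcements and no challenges are exactly the plays of the pyramid game, with the same outcomes.
\end{proof}

\subsection{Crossover Gadget}

Consider a crossing of arcs $e$ and $f$. Let $X$ be its owner and $Y$ the other player. We replace a small disk around the crossing by the plane graph in Figure~\ref{fig:crossover}, whose arcs are
\[
e_1,f_1\to m_1\to m_2\to m_3\to e_2,f_2,\qquad e_2\to e_3\to f_1,\qquad f_2\to f_3\to e_1 .
\]
Arc $e$ now enters at $e_1$ and resumes from $e_2$, and similarly for $f$. Player $X$ owns $e_1,f_1,m_2,e_2,f_2$, and player $Y$ owns $m_1,m_3,e_3,f_3$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,scale=1.05,font=\small,
 X/.style={circle,draw,thick,inner sep=1pt,minimum size=7mm},
 Y/.style={rectangle,draw,thick,inner sep=1pt,minimum size=6mm}]
\node[X] (e1) at (-2,0) {$e_1$}; \node[X] (f1) at (0,-2) {$f_1$};
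\node[X] (e2) at (2,0) {$e_2$};  \node[X] (f2) at (0,2) {$f_2$};
\node[Y] (m1) at (-1,-1) {$m_1$}; \node[X] (m2) at (0,0) {$m_2$}; \node[Y] (m3) at (1,1) {$m_3$};
\node[Y] (e3) at (1,-1) {$e_3$}; \node[Y] (f3) at (-1,1) {$f_3$};
\foreach \s/\t in {e1/m1,f1/m1,m1/m2,m2/m3,m3/e2,m3/f2,e2/e3,e3/f1,f2/f3,f3/e1}{\draw[->,thick] (\s)--(\t);}
\draw[->,dashed] (-3,0)--(e1); \draw[->,dashed] (e2)--(3,0);
\draw[->,dashed] (0,-2.9)--(f1); \draw[->,dashed] (f2)--(0,2.9);
\end{tikzpicture}
\caption{The crossover gadget. Player $X$ moves from circles and player $Y$ from squares.}
\label{fig:crossover}
\end{figure}

After all crossings have been replaced, some arcs outside the gadgets join two vertices with the same owner. We subdivide each such arc, close to its tail, by a vertex of the other player. Call the result $G$. It is plane and bipartite, and it has maximum total degree three.

\begin{lemma}\label{lem:crossover}
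Geography on $G$ has the same winner as the crossing game.
\end{lemma}

\begin{proof}
Suppose the token enters an untouched gadget, by symmetry at $e_1$. It is forced to $m_3$. If $Y$ turns to $f_2$, then $X$ moves to $f_3$, and $Y$ is stuck because $e_1$ has been visited. If $Y$ moves to $e_2$ and $X$ replies with $e_3$, then $Y$ moves to $f_1$, and $X$ is stuck because $m_1$ has been visited. So the token continues along $e$ unless a player makes a losing move, and $f_1$ remains unvisited. If the token later arrives along $f$, it enters $f_1$ and $X$ is stuck, as the crossing game prescribes.

As long as no such losing move is made, the token follows a path of an acyclic graph. No move along an arc outside the gadgets is then blocked. The winner of the crossing game can therefore copy a winning strategy and punish any deviation as above.
\end{proof}

\subsection{Arc Gadget}

We now turn $G$ into an undirected Slime Trail position $H$. Each sink becomes a goal for the opponent of the player who would be stuck there. Consider an arc $u\to v$, and let $X$ own $u$ and $Y$ own $v$. We replace the arc by the gadget of Figure~\ref{fig:arc}. It consists of a path $u,w,p$, a six-cycle $p,x_1,y_1,q,y_2,x_2$, and a path $q,z,v$. A pendant goal of $X$ is attached to each of $x_1$ and $x_2$, and a pendant goal of $Y$ is attached to $z$. We draw all the new vertices close to $u$. The graph $H$ is plane and bipartite, with maximum degree three.

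\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1.25,font=\small,
 X/.style={circle,draw,thick,inner sep=1pt,minimum size=7mm},
 Y/.style={rectangle,draw,thick,inner sep=1pt,minimum size=6mm},
 goal/.style={rounded corners,draw,fill=gray!25,inner sep=3pt}]
\node[X] (u) at (0,0) {$u$}; \node[Y] (w) at (1,0) {$w$}; \node[X] (p) at (2,0) {$p$};
\node[Y] (x1) at (3,0.6) {$x_1$}; \node[X] (y1) at (4,0.6) {$y_1$};
\node[Y] (x2) at (3,-0.6) {$x_2$}; \node[X] (y2) at (4,-0.6) {$y_2$};
\node[Y] (q) at (5,0) {$q$}; \node[X] (z) at (6,0) {$z$}; \node[Y] (v) at (7,0) {$v$};
\node[goal] (g1) at (3,1.45) {goal of $X$}; \node[goal] (g2) at (3,-1.45) {goal of $X$};
\node[goal] (g3) at (6,0.95) {goal of $Y$};
\foreach \s/\t in {u/w,w/p,p/x1,x1/y1,y1/q,p/x2,x2/y2,y2/q,q/z,z/v,x1/g1,x2/g2,z/g3}{\draw[thick] (\s)--(\t);}
\end{tikzpicture}
\caption{The gadget for an arc $u\to v$. Player $X$ moves from circles and player $Y$ from squares.}
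\label{fig:arc}
\end{figure}

\begin{lemma}\label{lem:arc}
Slime Trail on $H$ has the same winner as Geography on $G$.
\end{lemma}

\begin{proof}
Call a position \emph{regular} if the token is on a vertex of $G$ and has reached it by passing through the gadgets of a directed path of $G$. All other gadgets are then untouched, and the slimed vertices of $G$ are the earlier vertices of the path. From a regular position, the mover can only enter an untouched gadget, either backward or forward.

\emph{Backward.} Suppose $Y$ moves from $v$ to $z$. Then $X$ moves to $q$, and $Y$ must move to $y_1$ or $y_2$, say $y_1$. Now $X$ moves to $x_1$. Unless $Y$ steps onto the goal of $X$, the token goes to $p$, and $X$ moves to $x_2$. These moves of $X$ are legal because the goal at $x_2$ remains reachable. Player $Y$ may not move to $y_2$, since its other neighbor $q$ is slimed. So $Y$ must step onto the goal of $X$. Entering backward therefore loses.

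\emph{Forward.} Suppose $X$ moves from $u$ to $w$. Up to symmetry, the main line is
\[
w,\ p,\ x_1,\ y_1,\ q,\ z,
\]
and its moves are legal because the goal at $z$ remains reachable. Player $X$ has no alternative along this line. Player $Y$ has two, and both lose. The first is to step onto the goal at $x_1$. The second is to move from $q$ to $y_2$; then $X$ moves to $x_2$, and $Y$ must step onto the goal there because $p$ is slimed.

At $z$ it is $X$'s turn. If $v$ is slimed, $X$ must step onto the goal of $Y$ and loses. Otherwise $X$ may move to $v$. This is legal, because $v$ is either a goal or the tail of an arc whose gadget is untouched. The new position is regular.

Thus every option at a regular position either loses or carries out a legal Geography move, and every legal Geography move is available. Sinks have the same outcome in both games. The winner of Geography on $G$ can therefore copy a winning strategy.
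\end{proof}

\section{Embedding in a Board of Linear Area}\label{sec:embedding}

\subsection{Placing the Stations}

The \emph{skeleton} of a pyramid game is its binary tree together with a path through all the nodes in visiting order. Each edge of the skeleton stands for a bundle of parallel wires.

\begin{lemma}\label{lem:layout}
The skeleton of height $h$ has a plane drawing in a square of side $O(2^{h/2})$, with nodes at lattice points and edges made of horizontal, vertical and diagonal lattice steps. The edges at each node, where present, appear in this clockwise order: previous node, parent, next node, right child, left child.
\end{lemma}

\begin{proof}
We first construct a drawing $D_j$ of a subtree of height $j$, including the edges between consecutive nodes of each level. It lies in a box $[-a_j,a_j]\times[-b_j,0]$ with $a_j\ge j+1$. It meets the top side of the box only in $2j+3$ loose ends, at horizontal coordinates $-(j+1),\dots,j+1$. From left to right, these are
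\[
I_0,I_1,\dots,I_j,\ U,\ O_j,\dots,O_1,O_0 .
\]
Here $I_i$ enters the first node of level $i$, the end $O_i$ leaves the last node of level $i$, and $U$ joins the root of the subtree to its parent.

The drawing $D_0$ has a node at $(0,-1)$, joined to $(-1,0)$, $(0,0)$ and $(1,0)$. Thus $a_0=b_0=1$.

For $j\ge1$, put $c=a_{j-1}+1$. For the left subtree, turn a copy of $D_{j-1}$ clockwise by $90^\circ$ and place its origin at $(-j-2,-c)$. For the right subtree, turn a copy counterclockwise and place its origin at $(j+2,-c)$. The loose ends of the copies face each other (Figure~\ref{fig:layout}). We complete $D_j$ as follows.
\begin{itemize}
\item For $i<j$, the end $O_i$ of the left copy and the end $I_i$ of the right copy both have height $-c-(j-i)$. Join them horizontally.
\item For $i<j$, the end $I_i$ of the left copy has height $-c+(j-i)$. Extend it to the right until horizontal coordinate $-(j+1-i)$, and then up to the top. Extend $O_i$ of the right copy symmetrically. Higher ends turn sooner, so these extensions do not cross.
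\item Put the new root at $(0,-c)$ and join it horizontally to the ends $U$ of both copies. Its own ends $I_j,U,O_j$ go to $(-1,1-c)$, $(0,1-c)$, $(1,1-c)$, and then straight up.
\end{itemize}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.62,font=\small]
\draw[fill=gray!15] (-9,-3) rectangle (-4,3); \draw[fill=gray!15] (4,-3) rectangle (9,3);
\node[align=center] at (-7.1,0) {left\\ copy}; \node[align=center] at (7.1,0) {right\\ copy};
\draw[thick] (-4,-2)--(4,-2) (-4,-1)--(4,-1);
\draw[thick] (-4,2)--(-3,2)--(-3,4) (-4,1)--(-2,1)--(-2,4);
\draw[thick] (4,2)--(3,2)--(3,4) (4,1)--(2,1)--(2,4);
\draw[thick] (-1,4)--(-1,1)--(0,0)--(1,1)--(1,4);
\draw[thick,dashed] (-4,0)--(4,0) (0,0)--(0,4);
\fill (0,0) circle (6pt);
\foreach \x/\n in {-3/I_0,-2/I_1,-1/I_2,0/U,1/O_2,2/O_1,3/O_0}{\node[above] at (\x,4) {$\n$};}
\foreach \y/\n in {2/I_0,1/I_1,0/U,-1/O_1,-2/O_0}{\node[left] at (-4,\y) {$\n$};}
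\foreach \y/\n in {2/O_0,1/O_1,0/U,-1/I_1,-2/I_0}{\node[right] at (4,\y) {$\n$};}
\end{tikzpicture}
\caption{Building $D_2$ from two copies of $D_1$. Tree edges are dashed.}
\label{fig:layout}
\end{figure}

The new root has the required clockwise order, and rotations preserve the order at the other nodes. We may take $a_j=b_{j-1}+j+2$ and $b_j=2a_{j-1}+1$. For $j\ge2$ this gives
\[
a_j+j+7=2\bigl(a_{j-2}+(j-2)+7\bigr),
\]
so $a_j$ and $b_j$ are $O(2^{j/2})$.

Finally, for $0\le i<h$, join $O_i$ to $I_{i+1}$ in $D_h$ by a rectangular arch of height $h-i$ above the box. These arches are nested. Delete the unused ends $I_0$, $U$ and $O_h$.
\end{proof}

Replace each node of this drawing by a tiny copy of its station, and each edge by a thin bundle of wires. The clockwise order in Lemma~\ref{lem:layout} is the order of the bundles around a station. The wires therefore do not cross, and Lemma~\ref{lem:station} applies.

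\subsection{From a Drawing to a Cardinal Board}

Cut a square of side $m$ into unit \emph{tiles}. Call a plane drawing in this square \emph{$K$-sparse} if each tile contains at most $K$ vertices, all in its interior, and edges meet the boundary of each tile in at most $K$ points, each a proper crossing away from the corners.

Our drawings of $G$ and $H$ are $K$-sparse, with $m=O(2^{h/2})$ and with $K$ depending only on $M$. To see this, center the tiles at the lattice points, and bend the diagonal steps of the skeleton slightly so that they miss the corners. A tile then contains at most one station and meets a bounded number of lattice steps. Each station has bounded size even after the gadgets are inserted.

\begin{lemma}\label{lem:grid}
Fix $K$. Suppose a bipartite graph of maximum degree three has a $K$-sparse plane drawing in a square of side $m$. Then some odd subdivision of it is an induced subgraph of a cardinal board of side $O(m)$.
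\end{lemma}

\begin{proof}
Deform the drawing so that the points where edges cross each tile side are evenly spaced. Up to homeomorphisms of a tile that fix its boundary, there are now finitely many possible contents of a tile. For each one, choose a drawing by horizontal and vertical segments with rational endpoints that meets the boundary only at the prescribed points. Such a drawing exists: let the at most three edges at each vertex leave in different axis directions, and approximate the rest of each edge by a fine staircase.

Substitute these drawings, and scale by twelve times a common denominator. The graph is now drawn in a square of side $O(m)$. Its vertices lie in $12\mathbb Z^2$, and its edges are made of straight \emph{pieces} of length $12$ between points of $12\mathbb Z^2$. The cells on the drawing induce a subdivision of the graph.

To correct the parities, we move every vertex in one class of the bipartition by one cell. A vertex of degree two moves along either of its edges, and at a vertex of degree one we shorten the edge. For a vertex of degree three, rotate coordinates so that it is at the origin with pieces going west, east and north. Delete the cell $(0,1)$ and add $(1,1)$ and $(1,2)$. The cells still induce a subdivision, and the vertex is now at $(1,0)$.

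The two classes now lie on opposite colors of the checkerboard, so every edge has become a path of odd length.
\end{proof}

\subsection{Completing the Reduction}\label{sec:complete}

Apply Lemma~\ref{lem:grid} to $H$ and slime all unused cells. For Grid Geography, apply it to $G$ and orient the paths. By Lemmas~\ref{lem:subdivide} and \ref{lem:pyramid}--\ref{lem:arc}, Blue wins the resulting instance exactly if $M$ accepts $x$. The board has side $O(2^{h/2})$, so $N=O(2^h)=O(n)$. The playing graph is planar and bipartite, with maximum degree three.

To bound the treewidth, list the nodes of the tree in order, with each node between its left and right subtrees. Any cut of this list is crossed by at most one skeleton edge within each level, and by at most one tree edge between each pair of consecutive levels. Only the $h$ arches remain, so the cut is crossed by $O(h)$ bundles. Every vertex of $G$ or $H$ lies in a station, and stations and bundles have bounded size. Hence both graphs have cutwidth $O(h)$, and therefore treewidth $O(h)$. Subdivision preserves this bound, and $h=O(\log N)$ because the board contains more than $2^h$ stations.

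The construction needs only logarithmic space. The position and rotation of each copy of $D_j$ are found by descending the tree while keeping a constant number of $O(\log n)$-bit integers. The content of a tile is determined by the skeleton steps that meet it and the kinds of the stations involved, and its final drawing is read from a finite table. The parity correction is local. This proves Theorem~\ref{thm:main} for cardinal boards and for Grid Geography.

\section{Extension to Eight-Directional and Hexagonal Movement}\label{sec:other}

The argument of Section~\ref{sec:complete} applies to the other boards once Lemma~\ref{lem:grid} is extended to them.

\begin{lemma}\label{lem:other}
Lemma~\ref{lem:grid} also holds for eight-directional boards and for hexagonal boards.
\end{lemma}

\begin{proof}
For eight-directional boards, apply the map $(x,y)\mapsto(x-y,x+y)$ of \cite{pham2026} to the cardinal embedding. Since $\max(|x-y|,|x+y|)=|x|+|y|$, two images are adjacent exactly when the original cells are cardinally adjacent. The side of the board at most doubles.

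For hexagonal boards, start from the drawing by pieces of length $12$, before the parity correction. Unwanted adjacencies occur only at a point of $12\mathbb Z^2$ that has pieces going both east and north, or both west and south. The maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$ preserve hexagonal adjacency. Up to these maps there are two cases, in which we take the point to be the origin.
\begin{itemize}
\item The pieces go east and north only. Delete $(0,0)$. The cells $(1,0)$ and $(0,1)$ are adjacent, so the path stays connected. If the origin was a vertex, move that vertex to $(1,0)$.
\item The pieces go west, east and north. Delete $(1,0)$, and add $(1,-1)$ and $(2,-1)$. The eastern path now begins $(0,0),(1,-1),(2,-1),(2,0)$.
\end{itemize}
The cells now induce a subdivision. For each edge that has become a path of even length, choose one of its pieces. By symmetry, we may take this piece to be horizontal with its midpoint at the origin. Replace $(0,0)$ by $(-1,1)$ and $(0,1)$. The path remains induced and becomes one edge longer. All these changes are too far apart to interfere with each other.
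\end{proof}

These steps also take logarithmic space, since the parity of a path can be found by walking along it. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

A Slime Trail board or a Grid Geography board can simulate an alternating computation whose length is proportional to the area of the board. Under ETH, neither the grid structure nor treewidth $O(\log N)$ lowers the exponent of exhaustive search by more than a logarithmic factor. Lowering it to $o(N)$ is equivalent to doing so for all of alternating linear time.

\subsection{Future Work}

\begin{enumerate}
\item Does ETH alone exclude time $2^{o(N)}$? Our logarithmic loss comes only from the $\Theta(s\log s)$ bits used to write down a formula with $s$ clauses.

\item Do the same lower bounds hold for Slime Trail when each player has a single goal?

\item Can the reductions from planar Geography to Go, Hex and Havannah be carried out in linear area, starting from Grid Geography? Each such reduction would transfer our time lower bounds to that game.

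\item What is the infimum of the constants $c$ for which Slime Trail can be solved in time $O(c^N)$, on each of the three boards?
\end{enumerate}

\end{document}
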